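# Orthogonal Geometric Multiscale Approximations of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric Multi-Resolution Analysis (GMRA) fits a $d$-dimensional plane to each cell of a multiscale tree, and its accuracy on a curved manifold is of second order however smooth the manifold is. Its orthogonal variant projects onto the sum of the principal subspaces of a cell and its ancestors. We ask what the approximation order of this variant is, and find that the answer depends on whether the subspaces are exact or estimated. With subspaces estimated from $n$ samples, the mean squared error on a $\mathcal C^s$ manifold is $O(n^{-2s/d})$ for every $s\ge2$. On an analytic manifold the error is $\exp(-c(\log n)^{1+1/d})$. The algorithm does not use $s$, the constants do not depend on the ambient dimension, and both rates are optimal for codes of this size. With exact subspaces and dyadic cubes, the worst-case order on smooth manifolds of dimension $d\ge2$ is exactly $5/2$. Sampling error can thus improve the rate of convergence, because it makes the algorithm perform a weak greedy selection along each branch of the tree.

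## 1. Introduction

Let $x_1,\dots,x_n$ be independent samples from a probability measure $\rho$ concentrated on or near a $d$-dimensional manifold in $\mathbb R^D$, with $d\ll D$. The goal is to learn a dictionary in which a new sample has a short and accurate code.

GMRA (Allard, Chen and Maggioni, 2012) arranges the data in a tree of cells, of diameter about $2^{-j}$ at scale $j$, and computes the $d$-dimensional principal subspace $V_C$ of each cell $C$. The error at scale $j$ is $O(2^{-2j})$ on a $\mathcal C^2$ manifold. Its authors observe that the order saturates there, and that smoother manifolds would call for a higher-order construction.

The same paper proposes *orthogonal GMRA*, which replaces $V_C$ by the sum of the principal subspaces of $C$ and all its ancestors. This makes different scales orthogonal. Like the ordinary geometric wavelet transform, it uses at most $d(j+1)$ coefficients. Liao and Maggioni (2019) studied it on finite samples by splitting the error into bias and variance. For smooth manifolds with $d\ge2$, their rate for the mean squared error (MSE) is $(\log^5n/n)^{4/(d+2)}$, slightly worse than their rate for ordinary GMRA.

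A sum of nearby tangent planes, however, contains information about curvature and higher derivatives. So what is the order of approximation of orthogonal GMRA?

Our main result (Theorem 2) is that the empirical algorithm does not saturate at any order. Run down to the sampling scale, it satisfies
$$\mathrm{MSE}\lesssim n^{-2s/d}$$
on $\mathcal C^s$ manifolds, for all $s\ge2$ at once. It computes only $d$ principal directions per cell and fits no polynomials.

This cannot be proved by bounding bias and variance separately. For the uniform measure in the coordinates of a parabolic cylinder, the squared bias at the same scale is of order $n^{-5/d}$ (Theorem 6), while the MSE is smaller than every power of $n$. The exact principal subspaces along a branch can all miss the same direction, and the fluctuation caused by one sample is enough to reveal it.

Section 2 states the results. Sections 3 and 4 analyze the empirical and the exact construction, and Section 5 discusses scope. The appendices prove the lemmas and the lower bounds.

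**Notation.** The letters $c$ and $K$ denote small and large positive constants that may change from line to line, and $a\lesssim b$ means $a\le Kb$. Constants never depend on $n$, $j$ or $D$. We write $\operatorname{osc}_E g=\sup_Eg-\inf_Eg$, $\operatorname{sd}_\mu$ for standard deviation, $\operatorname{Cov}_\mu$ for covariance, and $|E|$ for Lebesgue measure.

## 2. Main results

### 2.1 Multiscale partitions and model classes

Let $\Lambda_0,\Lambda_1,\dots$ be nested Borel partitions of a set $\mathcal M\subset\mathbb R^D$ with $\rho(\mathcal M)=1$. They are fixed, or independent of the sample. Each cell of $\Lambda_0$ has a convex domain $\Omega\subset\mathbb R^d$, a chart $f:\Omega\to\mathbb R^D$ and a Borel coordinate map $x\mapsto t(x)\in\Omega$, all inherited by its descendants. For some $M\ge2$ and noise level $\sigma\ge0$, we assume:

- **(H1)** $\operatorname{diam}\mathcal M\le M$ and $\|x-f(t(x))\|\le\sigma$. The derivative $Df$ is $M$-Lipschitz, and its $d$ singular values lie in $[M^{-1},M]$.
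- **(H2)** On each cell of $\Lambda_0$, the image of $\rho$ under $t$ has Lebesgue density at most $M$.
- **(H3)** Every $C\in\Lambda_j$ satisfies $\rho(C)\ge M^{-1}2^{-jd}$ and $\operatorname{diam}t(C)\le M2^{-j}$.

**Definition 1 (Model classes $\mathcal H_s$ and $\mathcal H_\omega$).** Assume (H1)–(H3). For $s\ge2$, we write $\rho\in\mathcal H_s$ if, for every chart and every $t_0\in\Omega$, some polynomial map $T$ of degree at most $\lceil s\rceil-1$ satisfies
$$\|f(t)-T(t)\|\le M\|t-t_0\|^s\quad\text{on }\Omega.$$
We write $\rho\in\mathcal H_\omega$ if, for every chart, every $t_0$ and every $k\ge1$, some $T$ of degree at most $k$ satisfies $\|f(t)-T(t)\|\le(M\|t-t_0\|)^{k+1}$ on $\Omega$.

For example, take a closed $\mathcal C^s$ or analytic submanifold with a density bounded above and below. Suppose each cell at scale $j$ contains, and is contained in, a ball of the manifold of radius comparable to $2^{-j}$. After finitely many coarse scales are discarded, graph charts give $\rho\in\mathcal H_s$ or $\rho\in\mathcal H_\omega$. Restoring those scales only enlarges the subspaces below, so the upper bounds remain valid.

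### 2.2 Orthogonal GMRA and its empirical version

Let $c_C$ be the mean of $\rho$ conditioned on $C$. Let $V_C$ be spanned by $d$ leading orthonormal eigenvectors of its covariance. Orthogonal GMRA is defined by
$$S_C=\sum_{B\supseteq C}V_B,\qquad \mathcal S_jx=c_C+\operatorname{Proj}_{S_C}(x-c_C)\quad(x\in C\in\Lambda_j),$$
where $B$ runs over $C$ and its ancestors. Its squared bias is $\|X-\mathcal S_jX\|^2=\int\|x-\mathcal S_jx\|^2d\rho$.

Define $\widehat c_C$, $\widehat V_C$ and $\widehat S_C$ in the same way from the samples. Ties among eigenvalues may be broken by any measurable rule based on the samples in the cell. Put
$$J=\lfloor d^{-1}\log_2n\rfloor .$$
Let $C(x)$ be the finest cell of scale at most $J$ that contains $x$ and at least $d$ samples, and set
$$\widehat{\mathcal S}x=\widehat c_{C(x)}+\operatorname{Proj}_{\widehat S_{C(x)}}(x-\widehat c_{C(x)}).$$
If there is no such cell, set $\widehat{\mathcal S}x=x_1$.

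There are at most $2Mn$ cells of scale at most $J$. Each adds a center and at most $d$ vectors to the dictionary. A point is encoded by one cell and at most $d+\log_2n$ coefficients.

### 2.3 Empirical orthogonal GMRA: approximation of every order

**Theorem 2.** Let $\nu>0$. The constants below depend only on $d,M,s,\nu$.

(i) If $\rho\in\mathcal H_s$ and $\sigma\le n^{-2/d}$, then for every $x\in\mathcal M$,
$$\mathbb E\|x-\widehat{\mathcal S}x\|^2\le K\,(n^{-2s/d}+\sigma^2).$$
In particular, the MSE obeys the same bound.

(ii) Under the same assumptions, for $n\ge K$ and with probability at least $1-n^{-\nu}$,
$$\sup_{x\in\mathcal M}\|x-\widehat{\mathcal S}x\|\le e^{K\sqrt{\log n}}\,(n^{-s/d}+\sigma).$$

(iii) If $\rho\in\mathcal H_\omega$ and $\sigma=0$, then for $n\ge K$ and with probability at least $1-n^{-\nu}$,
$$\sup_{x\in\mathcal M}\|x-\widehat{\mathcal S}x\|\le\exp\big(-c(\log n)^{1+1/d}\big).$$

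For fixed $s$, a bounded number of coefficients gives nearly the same rate.

**Corollary 3.** Under the assumptions of Theorem 2(i), let $j$ be the largest integer with $n2^{-jd}\ge\log^2n$. There is $G=G(d,M,s)$ such that, for large $n$, projecting at scale $j$ with only the subspaces of the cell and its $G$ nearest ancestors gives
$$\mathrm{MSE}\lesssim(\log n)^K(n^{-2s/d}+\sigma^2).$$

The range of $\widehat{\mathcal S}$ lies in a union of $O(n)$ affine subspaces of dimension $O(\log n)$. The next theorem shows that no method using polynomially many subspaces of that dimension has a better dimension-free rate on $\mathcal H_s$. It also shows that the exponent $1+1/d$ is optimal.

**Theorem 4.** Let $P\ge1$ and $r\ge d$. Let $\mathcal U$ be the family of unions of at most $P$ affine subspaces of dimension at most $r$. Take $\sigma=0$ and $M$ large enough in terms of $d$ and $s$.

(i) If $D\ge K(r+\log P)$, then every estimator $\widehat A\in\mathcal U$ based on $n$ samples satisfies
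$$\sup_{\rho\in\mathcal H_s}\mathbb E\int\operatorname{dist}(x,\widehat A)^2d\rho\ge c\,n^{-2s/d}.$$

(ii) There are $D$ and $\rho\in\mathcal H_\omega$ such that $\int\operatorname{dist}(x,A)^2d\rho\ge(2P)^{-Kr^{1/d}}$ for every $A\in\mathcal U$.

### 2.4 Exact orthogonal GMRA: saturation at order 5/2

Here $\sigma=0$. With exact subspaces, the full order is still attained at most points, and the order in $L^2$ always exceeds two.

**Theorem 5.** Let $\rho\in\mathcal H_s$ with $s>2$. There are $\delta,\delta'>0$, depending only on $d,M,s$, such that for all $j\ge0$ and $u\ge1$,
$$\rho\{x:\|x-\mathcal S_jx\|>u2^{-js}\}\le Ku^{-\delta}.$$
Moreover, $\|x-\mathcal S_jx\|=O(j^{2/\delta}2^{-js})$ for almost every $x$, and $\|X-\mathcal S_jX\|\lesssim2^{-j(2+\delta')}$.

The exceptional points can nevertheless determine the $L^2$ error.

**Theorem 6.** Let $\rho$ be the image of Lebesgue measure on $[0,1]^d$ under an injective chart $f$, and let the cells be the images of the dyadic cubes.

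(i) If $d=1$ and $\rho\in\mathcal H_s$, then $\sup_x\|x-\mathcal S_jx\|\lesssim2^{-js}$.

(ii) If $d\ge2$ and $\rho\in\mathcal H_3$, then $\|X-\mathcal S_jX\|\lesssim2^{-5j/2}$.

(iii) If $d\ge2$ and $f(t)=(t,(t_1-t_2)^2)$, then $\|X-\mathcal S_jX\|^2=\frac7{180}2^{-5j}$ for every $j$.

The measure in (iii) belongs to every $\mathcal H_s$. Its squared bias at scale $J$ is comparable to $n^{-5/d}$, whereas its MSE is $O(n^{-A})$ for every $A$.

### 2.5 Connection to previous works

Orthogonal GMRA is due to Allard, Chen and Maggioni (2012, Section 5). Maggioni, Minsker and Strawn (2016) proved finite-sample bounds for ordinary GMRA near $\mathcal C^2$ manifolds. The closest work is that of Liao and Maggioni (2019). For $d\ge2$ they give the rate $(\log^5n/n)^{2s/(2s+d-2)}$, under the hypothesis that the orthogonal bias is $O(2^{-js})$. For manifolds, they obtain this hypothesis from ordinary GMRA, and hence only for $s\le2$. Theorem 6 shows that smoothness does not imply it beyond $s=5/2$.

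Higher orders are known to be attainable with local polynomials of a prescribed degree (Aamari and Levrard, 2019; Sober and Levin, 2020). The first of these papers reaches the rate $(\log n/n)^{s/d}$ in Hausdorff distance. Divol (2021) gives adaptive scale selection for $\mathcal C^2$ manifolds. These methods estimate the manifold itself, which is a stronger requirement than encoding its points. That accurate local subspaces *exist* follows from Taylor's theorem. What is new here is that the first $d$ principal directions of nested cells already span such subspaces, for every order.

The proof uses the theory of greedy reduced bases (Buffa et al., 2012; Binev et al., 2011; DeVore, Petrova and Wojtaszczyk, 2013). Cohen, Dahmen, DeVore and Nichols (2020) combined that theory with polynomial inequalities to justify greedy search over random training sets. In our setting the algorithm performs no search, and the greedy sequence exists only in the analysis. The improvement of conditioning by a small random perturbation is familiar from smoothed analysis (Sankar, Spielman and Teng, 2006).

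## 3. Performance analysis of empirical orthogonal GMRA

In Sections 3.1 and 3.2, constants depend only on $d$ and $M$.

### 3.1 Preliminary estimates

We use the Remez inequality of Brudnyi and Ganzburg (1973). If $\mathbb B\subset\mathbb R^d$ is a convex body, $E\subset\mathbb B$ has positive measure, and $p$ is a polynomial of degree at most $k$, then
$$\sup_{\mathbb B}|p|\le\big(4d|\mathbb B|/|E|\big)^k\sup_E|p|.\tag{1}$$

The next three lemmas are proved in Appendix A. The first says that a linear functional missed by PCA is almost uncorrelated with the coordinates. It needs no spectral gap.

**Lemma 7.** Let $C\in\Lambda_j$, $h=2^{-j}$ and $\sigma\le h^2$. Let $\mu$ be any probability measure on $C$, with covariance $\Sigma$ and principal subspace $V$. Then $\lambda_{d+1}(\Sigma)\lesssim h^4$. For a unit vector $\xi$ and $g=\langle\xi,\cdot\rangle$,
$$\|\operatorname{Cov}_\mu(g,t)\|\le M\|\operatorname{Proj}_V\Sigma\xi\|+Kh^2\operatorname{sd}_\mu(g).\tag{2}$$
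If a polynomial $p$ satisfies $|g-p(t)|\le\varepsilon$ on $C$ and $\operatorname{osc}_{t(C)}p\le\omega$, then
$$\|\operatorname{Cov}_\mu(p(t),t)\|\le M\|\operatorname{Proj}_V\Sigma\xi\|+K_1h(h\omega+\varepsilon).\tag{3}$$

The second says that one random point prevents such a covariance from being very small.

**Lemma 8.** Let $\mathbb B\subset\mathbb R^d$ be a ball of radius $R$, and let $N\ge2$. Fix $t_1,\dots,t_{N-1}\in\mathbb B$, and let $t_N\in\mathbb B$ be random with density at most $A/|\mathbb B|$. Let $\mu$ be the empirical measure of these points. If $\deg p\le k$ and $0<\eta<1$, then with probability at least $1-\eta$,
$$\|\operatorname{Cov}_\mu(p(t),t)\|\ge\Big(\frac{\eta}{64d^2A}\Big)^{k+1}\frac{R\,\operatorname{osc}_{\mathbb B}p}{N}.$$

The third collects two known greedy estimates. The first is the weak greedy form of an estimate of Buffa et al. (2012) and Binev et al. (2011). The second is Corollary 3.3(i) of DeVore, Petrova and Wojtaszczyk (2013).

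**Lemma 9.** Let $\mathcal K$ be a compact set whose points have norm at most $M$ and lie within $2\varepsilon$ of a subspace of dimension at most $r$, where $r\ge1$. Put $e(U)=\max_{y\in\mathcal K}\operatorname{dist}(y,U)$. Let $w_1,\dots,w_{2r}\in\mathcal K$ and $U_q=\operatorname{span}(w_1,\dots,w_q)$. Suppose that $0<\gamma\le1$ and
$$\operatorname{dist}(w_q,U_{q-1})\ge\gamma\,e(U_{q-1})\quad\text{for all }q.$$
Then every subspace $U\supseteq U_{2r}$ satisfies
$$e(U)\le\min\big\{(4/\gamma)^{r+1}\varepsilon,\ 2\gamma^{-1}\sqrt{M\varepsilon}\big\}.\tag{4}$$

### 3.2 Stochastic error on a fixed branch

By (H2) and (H3), cells at scale $j$ have mass comparable to $2^{-jd}$. Fix $m=m(d,M)$ such that every cell has at most half the mass of its $m$-th ancestor.

**Proposition 10.** There is $c_0\in(0,1)$ with the following property. Suppose $\sigma\le n^{-2/d}$. Let $B_0\in\Lambda_j$ with $n2^{-jd}\ge2dM$. Let $k\ge1$, $r=\binom{k+d}{d}$ and $4r\le L\le j/m$. For $l\le L$, let $B_l$ be the ancestor of $B_0$ at scale $j-lm$. Put
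$$h=2^{-(j-Lm)},\qquad N=nh^d.$$
Suppose that $\|x-T(t(x))\|\le\varepsilon$ on $B_L$ for a polynomial map $T$ of degree at most $k$. Let $\eta\in(0,1/4]$ satisfy
$$Nh\le(c_0\eta)^{k+1},\tag{5}$$
and put $\gamma=(c_0\eta2^{-Lmd})^{k+1}/N$.

Then, outside an event of probability at most
$$(4\eta)^{L/2}+(L+2)\exp\big(-n2^{-jd}/(8M)\big),\tag{6}$$
the cell $B_0$ contains at least $d$ samples and (4) holds with
$$U=\widehat V_{B_1}+\dots+\widehat V_{B_L},\qquad\mathcal K=\overline{\operatorname{conv}}(B_L-B_L).$$

**Proof.** The set $\mathcal K$ is symmetric and its points have norm at most $M$. It lies within $2\varepsilon$ of the span of the coefficients of $T$, which has dimension at most $r$. By duality, for any subspace $U'$,
$$e(U')=\max\{\operatorname{osc}_{B_L}\langle\xi,\cdot\rangle:\ \xi\perp U',\ \|\xi\|\le1\}.$$

*Step one: conditioning.* The ring $B_l\setminus B_{l-1}$ has mass at least $\rho(B_l)/2\ge\rho(B_0)$. By Chernoff's bounds, outside an event whose probability is at most the second term of (6):

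- $B_0$ contains at least $d$ samples;
- every ring contains a sample;
- $B_L$ contains at most $2n\rho(B_L)\le KN$ samples.

Condition on an assignment of the sample indices to $B_0$, the rings and the complement of $B_L$ that has these properties. The samples remain independent, each distributed as $\rho$ conditioned on its region.

Let $h_l=2^{-(j-lm)}$ and fix $t_0\in t(B_0)$. The closed ball $\mathbb B_l$ with center $t_0$ and radius $Mh_l$ contains $t(B_l)$. The coordinate of a sample in the $l$-th ring has density at most $2M^2h_l^{-d}=A/|\mathbb B_l|$, where $A=A(d,M)$.

*Step two: one greedy step.* We reveal the rings from the inside out. Starting from $U_0=\{0\}$, we construct subspaces $U_l\subset U$ that depend only on the samples in $B_l$.

Write $e=e(U_{l-1})$. If $e\le\varepsilon/\gamma$, call step $l$ successful and put $U_l=U_{l-1}$.

Otherwise, choose measurably a unit vector $\xi\perp U_{l-1}$ such that $g=\langle\xi,\cdot\rangle$ has oscillation $e$ on $B_L$. Put $p=\langle\xi,T\rangle$ and $\omega=\operatorname{osc}_{\mathbb B_l}p$. Since $\gamma\le1/4$, we have $\operatorname{osc}_{\mathbb B_L}p\ge e-2\varepsilon\ge e/2$. Applying (1) to $p-p(t_0)$ and $\mathbb B_l\subset\mathbb B_L$ gives
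$$\omega\ge\tfrac14(4d2^{Lmd})^{-k}e\ge(4d2^{Lmd})^{-(k+1)}e.\tag{7}$$

Let $\mu$ be the empirical probability measure on $B_l$, and let $\widehat\Sigma$ be its covariance. The polynomial $p$ is determined by the samples in $B_{l-1}$. Condition also on all but one of the samples in the $l$-th ring. By Lemma 8, with conditional probability at least $1-\eta$,
$$\|\operatorname{Cov}_\mu(p(t),t)\|\ge a\,h_l\,\omega,\qquad a=(c_1\eta)^{k+1}/N,\tag{8}$$
where $c_1=c_1(d,M)$. If (8) fails, call the step a failure and put $U_l=U_{l-1}$.

Suppose (8) holds. By (5) and (7),
$$h/a\le(c_0/c_1)^{k+1},\qquad \gamma e/(a\omega)\le(4dc_0/c_1)^{k+1}.$$
Recall that $\varepsilon<\gamma e$. Taking $c_0$ small in terms of $d$ and $M$ alone therefore ensures that
$$K_1h_l\le a/4,\qquad K_1\varepsilon\le a\omega/4,\qquad\gamma e\le a\omega/(4M^3).$$
Comparing (3) with (8), we obtain
$$\|\operatorname{Proj}_{\widehat V_{B_l}}\widehat\Sigma\xi\|\ge ah_l\omega/(2M).$$

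Let $v$ be the unit vector in the direction of this projection, and set
$$w=\frac{\widehat\Sigma v}{2M^2h_l}=\int\frac{\langle x-\widehat c_{B_l},v\rangle}{2M^2h_l}\,(x-\widehat c_{B_l})\,d\mu(x).$$
The subspace $\widehat V_{B_l}$ is invariant under $\widehat\Sigma$, so it contains $w$. Since $\operatorname{diam}B_l\le M^2h_l+2\sigma\le2M^2h_l$, the scalar factor in the integral lies in $[-1,1]$. Hence $w\in\mathcal K$. Finally,
$$\operatorname{dist}(w,U_{l-1})\ge\langle\xi,w\rangle\ge\frac{a\omega}{4M^3}\ge\gamma\,e(U_{l-1}).$$
Call the step successful and put $U_l=U_{l-1}+\operatorname{span}(w)$.

*Step three: counting successes.* Given the preceding steps, each step fails with probability at most $\eta$. So more than $L/2$ steps fail with probability at most $2^L\eta^{L/2}=(4\eta)^{L/2}$.

Otherwise there are at least $2r$ successes. If each of them added a vector, Lemma 9 gives (4). If one did not, then $e(U)\le\min\{M,\varepsilon/\gamma\}$, which also implies (4). ∎

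### 3.3 Proofs of Theorem 2 and Corollary 3

Suppose the conclusion of Proposition 10 holds, and let $x\in B_0$. Then $C(x)\subseteq B_0$, so $\widehat S_{C(x)}\supseteq U$ and $x-\widehat c_{C(x)}\in\mathcal K$. Thus
$$\sup_{x\in B_0}\|x-\widehat{\mathcal S}x\|\le e(U).$$
The error is always at most $M$, so we may assume that $n$ is large.

Put $b=m+1$ and $\beta=1/(8b(d+1))$. We apply the proposition with $j=J-L$ and $L\le\beta J$. Then
$$n2^{-jd}\ge2^{Ld},\qquad h=2^{-J+bL},\qquad N\le2^{d+dbL},\qquad Nh\le2^{d-7J/8}\le2^{-J/2}.$$
In particular, (5) holds whenever $(c_0\eta)^{k+1}\ge2^{-J/2}$.

**Part (i).** Let $k=\lceil s\rceil-1$ and $\delta_n=n^{-s/d}+\sigma$. We may take $\varepsilon=M(Mh)^s+\sigma\lesssim2^{bsL}\delta_n$. The first bound in (4) is then at most $(2^L/\eta)^\alpha\delta_n$, where $\alpha=\alpha(d,M,s)$ does not depend on $L$ or $\eta$.

Hence there is a constant $L_0$ such that, for $L_0\le L\le\beta J$, every admissible $\eta$ and every $B_0\in\Lambda_{J-L}$,
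$$\mathbb P\Big\{\sup_{x\in B_0}\|x-\widehat{\mathcal S}x\|>(2^L/\eta)^\alpha\delta_n\Big\}\le(4\eta)^{L/2}+(L+2)e^{-2^{Ld}/(8M)}.\tag{9}$$
Choose $q=\max\{2\alpha+1,2s/\beta\}$ and $\eta=4^{-q-1}$. The right side of (9) is then at most $K2^{-qL}$. Summing over these thresholds, and using the bound $M$ above the last one, gives
$$\mathbb E\|x-\widehat{\mathcal S}x\|^2\lesssim\delta_n^2\Big(1+\sum_{L\ge L_0}2^{(2\alpha-q)L}\Big)+2^{-q\beta J}\lesssim\delta_n^2.$$

**Part (ii).** In (9), take $L=\lceil\sqrt{2(\nu+2)\log_2n}\rceil$ and $\eta=2^{-L-2}$. These are admissible for large $n$. The threshold is at most $e^{K\sqrt{\log n}}\delta_n$, and the probability is at most $2n^{-\nu-2}$. Take a union bound over the at most $Mn$ cells of $\Lambda_{J-L}$.

**Part (iii).** Take $L=\lfloor\beta J\rfloor$, and fix $\eta$ small enough that (6) is at most $2n^{-\nu-2}$ for large $n$. Take $k=\lfloor cJ^{1/d}\rfloor$, with $c$ small enough that
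$$4r\le4(k+1)^d\le L\qquad\text{and}\qquad(c_0\eta)^{k+1}\ge2^{-J/2}.$$
Now $\varepsilon=(M^2h)^{k+1}$ is admissible. The choice of $\beta$ gives $2^{Lmd}\sqrt h\le2^{-J/3}$ and $N\le2^{d+J/8}$. For large $n$, the second bound in (4) is therefore
$$2\sqrt M\,N\Big(\frac{M2^{Lmd}\sqrt h}{c_0\eta}\Big)^{k+1}\le2^{-Jk/4}.$$
The same union bound completes the proof. ∎

**Proof of Corollary 3.** Apply Proposition 10 at the stated scale, with $k=\lceil s\rceil-1$ and $L$ fixed. Points in empty cells are sent to $x_1$. Now $N\le K_L\log^2n$, and $Nh\le2^{-J/2}$ for large $n$.

The first bound in (4) is at most $K_L(\eta^{-1}\log n)^{\alpha'}\delta_n$, with $\alpha'$ independent of $L$. It is available for $c_0^{-1}2^{-J/(2k+2)}\le\eta\le1/4$. The second term of (6) is smaller than every power of $n$.

Choose $L>\max\{4r,4\alpha',8s(k+1)\}$. The tail $(4\eta)^{L/2}$ is then summable against the squared thresholds over dyadic $\eta$, and it is $O(2^{-2sJ})$ at the smallest admissible $\eta$. This gives the result with $G=Lm$. ∎

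## 4. Performance analysis of exact orthogonal GMRA

Write $\operatorname{Cov}_C$ for covariance under $\rho$ conditioned on $C$. Let $B\in\Lambda_i$, and let $B'$ be $B$ or one of its descendants. Call the chain from $B$ to $B'$ *$(k,a)$-determining* if every polynomial $p$ of degree at most $k$ satisfies
$$\max_{B'\subseteq C\subseteq B}\|\operatorname{Cov}_C(p(t),t)\|\ge a\,2^{-i}\operatorname{osc}_{t(B)}p.$$

**Lemma 11.** Let $\sigma=0$.

(i) Suppose $\rho\in\mathcal H_s$ and the chain from $B\in\Lambda_i$ to $B'$ is $(\lceil s\rceil-1,a)$-determining. Then $\|x-\mathcal S_jx\|\le K_a2^{-is}$ for all $x\in B'$ and all $j$ at least the scale of $B'$.

(ii) For each $k$ there are $G\ge1$ and $a>0$, depending only on $k,d,M$, such that every cell starts a $(k,a)$-determining chain ending $G$ generations below it.

(iii) For all $x$ and $j$, $\|x-\mathcal S_jx\|\lesssim2^{-2j}$.

The proof is in Appendix A.

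**Proof of Theorem 5.** For each cell $B$, fix a descendant $B'$ as in Lemma 11(ii), with $k=\lceil s\rceil-1$. Then $\rho(B')\ge\pi\rho(B)$ for a constant $\pi\in(0,1)$.

Draw $x$ from $\rho$. Call $l\ge1$ good if $x\in B'$, where $B$ is the cell of $x$ at scale $j-lG$. Given $B$, this has probability at least $\pi$, and it is decided at scale $j-(l-1)G$. So the probability that none of $1,\dots,L$ is good is at most $(1-\pi)^L$. Lemma 11(i) gives
$$\rho\{\|x-\mathcal S_jx\|>K2^{LGs}2^{-js}\}\le(1-\pi)^L.$$
This also holds when $LG>j$, because the error is at most $M$. The tail bound follows.

Taking $u=j^{2/\delta}$ and applying the Borel–Cantelli lemma gives the almost everywhere statement. By Lemma 11(iii),
$$\|X-\mathcal S_jX\|^2\lesssim u^22^{-2js}+u^{-\delta}2^{-4j},$$
and the choice $u=2^{j(s-2)/2}$ gives the last claim. ∎

**Proof of Theorem 6(i).** Let $k=\lceil s\rceil-1$. We claim that, for some $G$, no nonconstant polynomial of degree at most $k$ is uncorrelated with $t$ on every interval of a dyadic chain of $G$ generations. Up to scaling and translation there are finitely many such chains. The claim therefore makes all of them $(k,a)$-determining for one $a>0$, and Lemma 11(i) finishes the proof.

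Suppose the claim is false. By König's lemma there is an infinite chain $[0,1]=I_0\subset I_1\subset\cdots$, each interval a half of the next, such that every finite initial segment admits such a polynomial. The corresponding spaces of polynomials modulo constants are nonzero, decreasing and finite-dimensional. Hence a single $p$, of degree $q\ge1$, works for all $I_l$.

Write $I_l=2^l[y_l-\frac12,y_l+\frac12]$, so that $|y_l|\le\frac12$. Dividing $\operatorname{Cov}_{I_l}(p(t),t)=0$ by $2^{l(q+1)}$ shows that $\Phi(y_l)\to0$, where
$$\Phi(y)=\int_0^{1/2}\big[(y+u)^q-(y-u)^q\big]u\,du.$$
This function has no zero other than possibly $y=0$, so $y_l\to0$. But consecutive centers differ by $2^{l-1}$, which means $|2y_{l+1}-y_l|=\frac12$. This is a contradiction. ∎

**Proof of Theorem 6(ii).** Fix $x\in C\in\Lambda_j$ and a unit vector $\xi\perp S_C$. Let $T$ be the quadratic approximation at $t(x)$. Put $g=\langle\xi,\cdot\rangle$ and $p=\langle\xi,T\rangle$, and let $H$ be the Hessian of $p$. For $i\le j$, let $z_i$ be the center of the dyadic cube of side $h_i=2^{-i}$ containing $t(x)$.

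On the corresponding cell, $\xi$ is orthogonal to the principal subspace. Lemma 7 gives $\operatorname{sd}(g)\lesssim h_i^2$, and then (2) gives $\|\operatorname{Cov}(g,t)\|\lesssim h_i^4$. On this cell we also have $|g-p(t)|\lesssim h_i^3$ and, by symmetry, $\operatorname{Cov}(p(t),t)=h_i^2\nabla p(z_i)/12$. Therefore
$$\|\nabla p(z_i)\|\lesssim h_i^2\qquad(0\le i\le j).$$

Write $z_{i+1}-z_i=h_i\zeta_i/4$ with $\zeta_i\in\{\pm1\}^d$. Subtracting consecutive gradients gives $\|H\zeta_i\|\lesssim h_i$. Suppose $\zeta_{j-L},\dots,\zeta_{j-1}$ span $\mathbb R^d$. There are finitely many bases of sign vectors, so $\|H\|\lesssim2^Lh_j$, and hence $\operatorname{osc}_Cg\lesssim2^Lh_j^3$. As $\xi$ was arbitrary,
$$\|x-\mathcal S_jx\|\lesssim2^L2^{-3j}.$$

Under $\rho$, the $\zeta_i$ are independent and uniform. A proper subspace contains at most half of the sign vectors, because on it one coordinate is determined by the others (Odlyzko, 1988). Only finitely many subspaces are spanned by sign vectors. So $L$ of the $\zeta_i$ fail to span with probability at most $K2^{-L}$.

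Split according to the least $L\le j$ for which they span, and use Lemma 11(iii) if there is none. This gives
$$\|X-\mathcal S_jX\|^2\lesssim\sum_{L=1}^j2^{-L}4^L2^{-6j}+2^{-j}2^{-4j}\lesssim2^{-5j}.\qquad∎$$

**Proof of Theorem 6(iii).** On a cube with center $z$ and side $h$, the covariance of $(t_1-t_2)^2$ with $t$ is
$$\tfrac{h^2}{6}(z_1-z_2)(1,-1,0,\dots,0).$$
If $z_1=z_2$, the covariance matrix of $f(t)$ is $\operatorname{diag}(h^2/12,\dots,h^2/12,7h^4/180)$, so $V_C=\mathbb R^d\times\{0\}$. All ancestors of such a cube, including the root, are of the same kind. Thus $S_C=\mathbb R^d\times\{0\}$, and the conditional squared error is $7h^4/180$. These cubes have total mass $h$.

If $z_1\ne z_2$, then $\mathbb R^d\times\{0\}$ is not invariant under the covariance. So $V_C$ differs from the principal subspace of the root, $S_C=\mathbb R^{d+1}$, and the error is zero. ∎

## 5. Discussions and extensions

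### 5.1 The empirical construction need not approach the exact one

A sum of subspaces is not a continuous function of its summands. In the example of Theorem 6(iii), fix a child $C$ of the root, and condition on all samples except one that lies outside $C$. Choose unit vectors $v\in\widehat V_C$ and $\xi\perp\widehat V_C$.

The equality $\widehat V_{\rm root}=\widehat V_C$ requires $\langle v,\widehat\Sigma_{\rm root}\xi\rangle=0$. By the update formula in the proof of Lemma 8, this quantity is a constant plus a nonzero multiple of $\langle v,f(t)-\bar x\rangle\langle\xi,f(t)-\bar x\rangle$. Here $t$ is the coordinate of the remaining sample and $\bar x$ is the mean of the others. This polynomial is nonconstant, so the equality has probability zero.

For fixed $j\ge1$, the empirical projector $\widehat{\mathcal S}_j$ at scale $j$ is therefore the identity with probability tending to one. Consequently,
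$$\mathbb E\|\mathcal S_jX-\widehat{\mathcal S}_jX\|^2\longrightarrow\tfrac7{180}2^{-5j}>0\qquad(n\to\infty).$$
The example has $\lambda_d\ge h^2/12$ and $\lambda_{d+1}\le7h^4/180$ on every cell, so it satisfies the spectral assumptions of Liao and Maggioni. The variance bound $O(j^52^{j(d-2)}/n)$ in Section 5.3 of their preprint thus needs an additional hypothesis. We have not used that bound.

### 5.2 Scope

Theorem 2 concerns encoding. Since $\widehat S_C$ can have dimension larger than $d$, it does not provide a Hausdorff estimate of the manifold. The theorem is of most interest when $D\gg\log n$, where the subspaces cannot fill the ambient space. Its constants grow quickly with $s$ and $d$. We also assume that sums of subspaces are formed exactly, without discarding small singular values.

## Appendix A. Proofs of Lemmas 7, 8, 9 and 11

**Proof of Lemma 7.** Fix $t_0\in t(C)$ and put $F=Df(t_0)$. On $C$ we have
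$$x=f(t_0)+F(t(x)-t_0)+R(x),\qquad\|R(x)\|\lesssim h^2.$$
Thus $C$ lies within $Kh^2$ of a $d$-plane, and $\lambda_{d+1}\lesssim h^4$. Moreover,
$$\Sigma\xi=F\operatorname{Cov}_\mu(g,t)+\operatorname{Cov}_\mu(g,R),\qquad\|\operatorname{Cov}_\mu(g,R)\|\lesssim h^2\operatorname{sd}_\mu(g).$$
In an eigenbasis of $\Sigma$,
$$\|\operatorname{Proj}_{V^\perp}\Sigma\xi\|^2=\sum_{i>d}\lambda_i^2\xi_i^2\le\lambda_{d+1}\operatorname{sd}_\mu(g)^2.$$
Since $\|Fu\|\ge\|u\|/M$, these estimates give (2).

For (3), use $\operatorname{sd}_\mu(g)\le\omega+\varepsilon$ and $\|\operatorname{Cov}_\mu(g-p(t),t)\|\le Mh\varepsilon$. ∎

**Proof of Lemma 8.** Put $\omega=\operatorname{osc}_{\mathbb B}p$, and assume $\omega>0$. Let $\bar t$ and $\bar p$ be the means of $t$ and $p$ over the first $N-1$ points. The update formula for a sample covariance is
$$N\operatorname{Cov}_\mu(p(t),t)=Q(t_N),\qquad Q(t)=b+\tfrac{N-1}{N}(p(t)-\bar p)(t-\bar t),$$
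where $b$ does not depend on $t_N$.

We have $\sup_{\mathbb B}|p-\bar p|\ge\omega/2$. The set of $t\in\mathbb B$ with $\|t-\bar t\|\ge R/2$ has at least half the volume of $\mathbb B$. By (1), it contains a point where $|p-\bar p|\ge(8d)^{-k}\omega/2$. Since $Q(\bar t)=b$ and $\bar t\in\mathbb B$,
$$\sup_{\mathbb B}\|Q\|\ge\tfrac12\sup_{\mathbb B}\|Q-b\|\ge(8d)^{-k}R\omega/16\ge(16d)^{-(k+1)}R\omega.$$

The component $u$ of $Q$ along a suitable unit vector has $\sup_{\mathbb B}|u|=\sup_{\mathbb B}\|Q\|$, and its degree is at most $k+1$. By (1), the set where $|u|<(\eta/(4dA))^{k+1}\sup_{\mathbb B}|u|$ has volume at most $\eta|\mathbb B|/A$. Its probability is therefore at most $\eta$. ∎

**Proof of Lemma 9.** Assume $e=e(U_{2r})>0$, and let $W$ be the approximating subspace. Gram–Schmidt gives $w_q=\sum_{i\le q}a_{qi}\phi_i$ with orthonormal $\phi_i$. By hypothesis,
$$a_{ii}\ge\gamma e,\qquad|a_{qi}|\le e(U_{i-1})\le a_{ii}/\gamma.$$
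The numbers $b_q=a_{qq}\operatorname{dist}(\phi_q,W)$ satisfy $b_q\le2\varepsilon+\gamma^{-1}\sum_{i<q}b_i$. Hence $b_q\le2\varepsilon(1+1/\gamma)^{q-1}$.

Since $\dim W\le r$, we have $\sum_{q\le r+1}\operatorname{dist}(\phi_q,W)^2\ge1$. It follows that $\gamma e\le2\varepsilon\sqrt{r+1}\,(2/\gamma)^r$, which implies the first bound.

For the second, let $s_1\ge\dots\ge s_{2r}$ be the singular values of the matrix with columns $w_q$. Then $\sum_{q\le r}s_q^2\le2rM^2$, and $\sum_{q>r}s_q^2\le8r\varepsilon^2$ by the Eckart–Young theorem. The arithmetic–geometric mean inequality gives
$$(\gamma e)^{2r}\le\prod_qa_{qq}=\prod_qs_q\le(2M^2)^{r/2}(8\varepsilon^2)^{r/2}=(4M\varepsilon)^r.\qquad∎$$

**Proof of Lemma 11.** (i) Put $h=2^{-i}$. If $K_1h>a/2$, the trivial bound $M$ suffices. Otherwise, take a unit vector $\xi\perp S_{B'}$. There is a polynomial $p$ of degree at most $\lceil s\rceil-1$ such that $|\langle\xi,x\rangle-p(t(x))|\le\varepsilon=M(Mh)^s$ on $B$.

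On each cell of the chain, $\operatorname{Proj}_V\Sigma\xi=0$. With $\omega=\operatorname{osc}_{t(B)}p$, inequality (3) gives $ah\omega\le K_1h(h\omega+\varepsilon)$. So $\omega\le2K_1\varepsilon/a$, and $\operatorname{osc}_B\langle\xi,\cdot\rangle\le K_ah^s$. Taking the supremum over $\xi$ proves (i).

(iii) On a cell at scale $j$, the conditional law of $t$ has density at most $M^22^{jd}$ and is supported in a ball of radius $M2^{-j}$. Every slab of width $c2^{-j}$ therefore has mass at most $1/2$, and
$$\operatorname{Cov}_C(t,t)\succeq c\,4^{-j}I.\tag{10}$$
Thus a single cell is a $(1,c)$-determining chain. Apply (i) with $s=2$, noting that (H1) implies $\rho\in\mathcal H_2$.

(ii) Translate and rescale the coordinates, and rescale the measure, so that $B$ has scale $0$ and $0\in t(B)$. This preserves (H2) and (H3). Let $\mathcal P$ be the space of polynomials of degree at most $k$ without constant term, with the Euclidean norm of the coefficients.

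Let $C\subseteq B$ have scale $i$, and let $p\in\mathcal P$ have norm one. The closure of $t(C)$ has volume at least $M^{-2}2^{-id}$. Applying (1) to a partial derivative of $p$ gives a point $x\in C$ with $\|\nabla p(t(x))\|\ge c_i$. For the cell $C'\ni x$ at scale $i'>i$, Taylor's formula and (10) give
$$\|\operatorname{Cov}_{C'}(p(t),t)\|\ge c\,c_i4^{-i'}-K8^{-i'}.$$
For a suitable $i'$, this exceeds a positive constant. Both $i'$ and the constant depend only on $i,k,d,M$.

Apply this construction $\dim\mathcal P$ times, starting at $B$ and continuing from the cell last obtained. At step $q$, use a unit polynomial annihilated by the functionals $\ell_1,\dots,\ell_{q-1}$ already chosen. Let $\ell_q$ be a scalar component of $p\mapsto\operatorname{Cov}_{C'}(p(t),t)$ that is bounded below on that polynomial.

The $\ell_q$ have bounded norms, and each is at distance at least $c$ from the span of its predecessors. Their determinant is thus bounded below, and so is their least singular value. Hence
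$$\max_q|\ell_q(p)|\ge c\|p\|\ge a\operatorname{osc}_{t(B)}p\quad\text{for all }p\in\mathcal P.\qquad∎$$

## Appendix B. Proof of Theorem 4

In both parts, $\rho$ is the image of Lebesgue measure on $[0,1]^d$, and the cells are the images of the dyadic cubes.

**Part (i).** Divide $[0,1]^d$ into cubes $Q$ of side $h=1/\lceil(2n)^{1/d}\rceil$, with lower corners $t_Q$. Fix a smooth function $\varphi$ supported in $(0,1)^d$ and equal to $1$ on $[\frac14,\frac34]^d$. Let the $u_Q$ be independent uniform unit vectors in $\mathbb R^{D-d}$, and set
$$f(t)=\Big(t,\ h^s\sum_Q\varphi\big((t-t_Q)/h\big)u_Q\Big).$$
The bumps have disjoint supports, and their derivatives of order $q$ are $O(h^{s-q})$. So $\rho\in\mathcal H_s$, with $M$ independent of $n$ and $D$.

A given cube $Q$ contains no sample coordinate with probability at least $1/2$. Conditionally on this event, $u_Q$ is uniform and independent of $\widehat A$. The projection of $\widehat A$ onto the last $D-d$ coordinates lies in a union of $P$ linear subspaces $W$, each of dimension at most $r+1\le(D-d)/4$.

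The function $u\mapsto\|\operatorname{Proj}_Wu\|$ is $1$-Lipschitz and has mean at most $1/2$. Concentration on the sphere gives
$$\mathbb P\{\operatorname{dist}(u_Q,W)\le1/2\}\le2e^{-c(D-d)}\le1/(2P).$$
With probability at least $1/4$, therefore, $\operatorname{dist}(f(t),\widehat A)\ge h^s/2$ on a fraction $2^{-d}$ of $Q$. Summing over $Q$ shows that the risk, averaged over the $u_Q$, is at least $2^{-d-4}h^{2s}$.

**Part (ii).** Let $k$ be the least integer with $D:=\binom{k+d}{d}-1>r$. Then $k\lesssim r^{1/d}$. Set
$$f(t)=\big(4^{-|\alpha|}t^\alpha\big)_{1\le|\alpha|\le k}\in\mathbb R^D.$$
On the complex polydisc of radius $2$, we have $\|f\|^2\le(4/3)^d$. Cauchy's estimates, together with the coordinates $t/4$, show that $\rho\in\mathcal H_\omega$ with $M=M(d)$.

Each of the affine subspaces making up $A$ lies in a hyperplane $\langle\xi,x\rangle=b$ with $\|\xi\|=1$. Its distance from $f(t)$ is at least $|p(t)|$, where $p=\langle\xi,f\rangle-b$. Some coefficient of $p$ has size at least $4^{-k}D^{-1/2}$. By V. Markov's inequality in each variable, the coefficients of a polynomial of degree at most $k$ are bounded by $K^k$ times its supremum on $[0,1]^d$. Hence $\sup_{[0,1]^d}|p|\ge c^k$.

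Put $\tau=(c/(8dP))^k$. By (1), the set $\{|p|\le\tau\}$ has measure at most $1/(2P)$ in the cube. Thus $\operatorname{dist}(f(t),A)>\tau$ on at least half of the cube, and
$$\int\operatorname{dist}(x,A)^2d\rho\ge\tau^2/2\ge(2P)^{-Kr^{1/d}}.\qquad∎$$
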